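# Sharp null limits for nonparametric $L$-1 profile control charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile control chart of Wei, Zhao and Lin (2012) scores a new curve by the maximum and by the sum of its absolute standardized residuals. Their normal limit for the sum needs the length $m$ of the new profile to be smaller in order than $N^{16/27}$, where $N$ is the number of Phase I measurements. We find the limit law with no restriction linking $m$ and $N$. For evenly spaced profiles and suitable bandwidths, the earlier limit holds if and only if $m/N\to0$, and no consistent Phase I estimator can extend this range in a locally uniform way. Outside the range an explicit second Gaussian component appears. We also show that the two scores are asymptotically independent. The results allow polynomially decaying dependence and measurements up to the boundary. On a common grid they also cover estimated profile centers and a fixed number of Phase I profiles.

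*Key words and phrases.* Functional data, $L$-1 regression, Phase I estimation effect, profile control charts, sums and maxima.

## 1. Introduction

In many manufacturing processes the quality of an item is recorded as a curve, or profile. A control chart for such data is fitted to a reference sample in Phase I and then applied to new items in Phase II [Woodall (2007)]. The Phase I fit is random, and its error can change the false alarm rate appreciably [Jensen et al. (2006)]. It is therefore important to know how much reference data makes this error negligible, and what happens when less is available.

Wei, Zhao and Lin (2012), henceforth WZL, fit a location-scale model by kernel median regression. They measure the shape deviation of a new profile by the maximum $T^{(1)}$ and the sum $T^{(2)}$ of its $m$ absolute standardized residuals. With $N$ reference measurements and bandwidths $b$ and $h$, put
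$$
\Xi=b^4+h^4+\frac{(\log N)^{3/2}}{(Nb)^{1/2}}+\frac{(\log N)^{3/2}}{(Nh)^{1/2}}.
$$
Their Theorem 1 says that each score has the limit it would have under a known model, provided $\Xi$ is small enough. For $T^{(2)}$ the requirement is $\Xi m^{3/4}\to0$. Whatever the bandwidths, this forces
$$
m=o\{(N/\log^3N)^{16/27}\}. \tag{1}
$$

Several related results are available. Zhao, Wei and Lin (2014) obtain Bahadur representations for the same estimators at interior points, under geometrically decaying dependence. For independent data, Akritas and Van Keilegom (2001) and Birke, Neumeyer and Volgushev (2016) show that nonparametric location and scale errors enter averages of residuals at the parametric rate. Anderson and Turkman (1991) and Hsing (1995) prove asymptotic independence of sums and maxima under strong mixing. We use ideas from each of these lines of work. To our knowledge, restriction (1) has not been improved.

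This paper removes (1) and identifies the exact effect of Phase I on $T^{(2)}$. To first order the location estimate drops out. The scale estimate enters only through its average over the profile, which has error of order $N^{-1/2}$. The boundary bias would ordinarily dominate this average at the usual bandwidths, but the jackknife correction used by WZL turns out to cancel its leading term.

The vertical density profile (VDP) data of Walker and Wright (2002) show why this matters. They consist of $n=24$ profiles on a common grid of $m=314$ points. When $N=nm$, restriction (1) asks that $n$ be much larger than $m^{11/16}$, which is about $52$ here. We show that $n\to\infty$ at any rate is enough, and we give the limit for each fixed $n$.

Section 2 describes the chart and states the results. Section 3 applies them and compares them with earlier work, and Section 4 discusses what remains open. The conditions are listed in the Appendix, and the proofs are in the Supplement that follows it.

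## 2. Methodology and main results

### 2.1. Modeling Phase I profiles

The model and the estimators are those of WZL. The $n$ Phase I profiles satisfy
$$
Y_{i,j}=\delta_i+\mu(x_{i,j})+s(x_{i,j})e_{i,j},\qquad 1\le j\le m_i,\quad 1\le i\le n,
$$
with $x_{i,j}\in[0,1]$ and $N=\sum_i m_i$. The error sequences are independent copies of a stationary process. Its marginal distribution function $F$ has density $f$, and $F(0)=F(1)-F(-1)=1/2$.

Given centers $\hat\delta_i$ and a kernel $K$, define
$$
\hat\mu_g(x)\in\arg\min_y\sum_{i,j}|Y_{i,j}-\hat\delta_i-y|\,K\Big(\frac{x_{i,j}-x}{g}\Big),\qquad \tilde\mu=2\hat\mu_b-\hat\mu_{\sqrt2b},
$$
$$
\hat s_g(x)\in\arg\min_y\sum_{i,j}\big||Y_{i,j}-\hat\delta_i-\tilde\mu(x)|-y\big|\,K\Big(\frac{x_{i,j}-x}{g}\Big),\qquad \tilde s=2\hat s_h-\hat s_{\sqrt2h}.
$$
Any measurable choice of minimizers is allowed. The jackknife correction follows Wu and Zhao (2007).

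### 2.2. Null distributions of the shape scores

Under the null hypothesis, a Phase II profile is $Y_l=\delta_0+\mu(x_l)+s(x_l)e_l$, $1\le l\le m$, where $(e_l)$ is a further independent copy of the error process. Let $\hat\delta_0=\delta_0+\Delta_0$ be its estimated center. The scores are
$$
T^{(1)}=\max_{l\le m}|\hat e_l|,\qquad T^{(2)}=\sum_{l\le m}|\hat e_l|,\qquad \hat e_l=\frac{Y_l-\hat\delta_0-\tilde\mu(x_l)}{\tilde s(x_l)}.
$$
Write $\nu=\mathbb E|e_0|$, $\sigma^2=\sum_{l\in\mathbb Z}\operatorname{Cov}(|e_0|,|e_l|)$ and $f_\pm=f(1)\pm f(-1)$. Let
$$
\psi(e)=\frac{1/2-\mathbf 1\{|e|\le1\}}{f_+}-\frac{f_-}{f_+}\cdot\frac{1/2-\mathbf 1\{e\le0\}}{f(0)},
$$
the influence function of the median absolute deviation [Hall and Welsh (1985)]. Put
$$
Z_m=\max_{l\le m}|e_l|,\quad S=\frac1{\sqrt m}\sum_{l\le m}(|e_l|-\nu),\quad \Psi=\frac1{\sqrt N}\sum_{i,j}\psi(e_{i,j}),\quad \tau_N^2=\operatorname{Var}\Psi .
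$$
Note that $\Psi$ is independent of $(Z_m,S)$. The rates involve the following quantities.

- $\underline h=\min(b,h)$ and $\bar h=\max(b,h)$.
- $A>1$ is the dependence exponent in Condition 1, and $\kappa=3A/(4A+2)\in(1/2,3/4)$.
- $\varrho$ is the discrepancy of the pooled Phase I locations, defined in Condition 2.
- $p$ is the fraction of the $x_l$ with $\min(x_l,1-x_l)<2\bar h$, and $q=\max_x\#\{l:|x_l-x|\le\underline h\}$.
- $u=(N\underline h^2)^{-1/4}$. If the coefficients in Condition 1 decay geometrically, one may instead take $u=\{\log N/(N\underline h)\}^{1/2}+(\log N)^2/(N\underline h)$.

Limits are taken along any sequence of designs with $m,N\to\infty$. The number $n$ of profiles need not grow. The first theorem uses the true Phase I centers, as do the estimating equations in WZL.

**Theorem 1.** *Assume Conditions 1–4, $\hat\delta_i=\delta_i$ for $1\le i\le n$, and $\bar h+u\to0$. In* (ii) *and* (iii) *assume also Condition 5 and $\Delta_0=o_p(m^{-1/4})$.*

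(i) *Suppose $(Z_m-\beta_m)/\gamma_m\Rightarrow Z$ for constants $\beta_m$ and $\gamma_m>0$. If $\Delta_0=o_p(\gamma_m)$ and*
$$
(\bar h^4+\varrho+u+\bar h\mathbf 1\{p>0\})\,\beta_m/\gamma_m\to0,
$$
*then $(T^{(1)}-\beta_m)/\gamma_m\Rightarrow Z$.*

(ii) *Let the Phase II locations be arbitrary. If $q=o(N\underline h)$ and*
$$
\sqrt m\,\{\bar h^4+\varrho+p\bar h+(N\underline h)^{-\kappa}\}\to0,
$$
*then*
$$
(T^{(2)}-m\nu)/\sqrt m\Rightarrow\mathcal N(0,\sigma^2). \tag{2}
$$

(iii) *Let $x_l=l/m$. If*
$$
\min(m,N)^{1/2}\{\bar h^3+\varrho+(N\underline h)^{-\kappa}\}\to0, \tag{3}
$$
*then*
$$
T^{(2)}-m\nu=\sqrt m\,S-\frac{m\nu}{\sqrt N}\,\Psi+o_p\big(\sqrt{m+m^2/N}\big). \tag{4}
$$
*If moreover $m/(m+N)\to\lambda\in[0,1]$ and $\tau_N\to\tau$, then*
$$
\frac{T^{(2)}-m\nu}{\sqrt{m+m^2/N}}\Rightarrow\mathcal N\big(0,\ (1-\lambda)\sigma^2+\lambda\nu^2\tau^2\big). \tag{5}
$$

(iv) *If the hypotheses of* (i) *hold together with those for* (2) *or* (5)*, the two standardized scores converge jointly, and their limits are independent.*

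Condition (3) can be met for all $m$ at once, which gives the exact range of (2).

**Corollary 1.** *Assume Conditions 1–5 with $A>2$, known Phase I centers, $\Delta_0=o_p(m^{-1/4})$, $\varrho=o(N^{-1/2})$ and $x_l=l/m$. Let $b\asymp h\asymp N^{-c}$, where*
$$
\frac16<c<\frac{A-1}{3A}. \tag{6}
$$
*Then* (4) *holds however fast $m$ grows. If $\liminf\tau_N>0$, then* (2) *holds if and only if $m/N\to0$.*

For independent errors $\tau_N^2=\mathbb E\psi(e_0)^2>0$. The customary exponent $c=1/5$ satisfies (6) when $A>5/2$.

The next result concerns the chart as it is run in practice, with every center estimated.

**Theorem 2.** *Let all profiles be observed at $l/m$, $1\le l\le m$, and let $\hat\delta_i$, $0\le i\le n$, be their sample medians. Assume Conditions 1 and 3–5 with $A>2$, and let $b\asymp h\asymp m^{-c}$ with $c$ as in* (6)*. Then, as $m\to\infty$ with arbitrary $n=n(m)\ge1$,*
$$
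\frac{T^{(2)}-m\nu}{\sqrt m}=S-\frac{\nu}{\sqrt n}\Psi+o_p(1). \tag{7}
$$
*Here $\Psi\Rightarrow\mathcal N(0,\tau^2)$ with $\tau^2=\sum_{l\in\mathbb Z}\operatorname{Cov}\{\psi(e_0),\psi(e_l)\}$. The left-hand side of* (7) *therefore converges to $\mathcal N(0,\sigma^2+\nu^2\tau^2/n)$ if $n$ is fixed, and to $\mathcal N(0,\sigma^2)$ if $n\to\infty$.*

*If also $(Z_m-\beta_m)/\gamma_m\Rightarrow Z$ and $\beta_m/\gamma_m=O(m^{1/12})$, then $(T^{(1)}-\beta_m)/\gamma_m\Rightarrow Z$. In both cases above the convergence is joint, with independent limits.*

The threshold $m=o(N)$ is not caused by kernel smoothing or by the use of medians. It persists in the simplest parametric submodel.

**Theorem 3.** *Let the errors be i.i.d. Gaussian, let the centers and $\mu$ be zero, and write $\mathbb P_v$ for the law of the data when $s\equiv v$. Let $\check\mu$ and $\check s>0$ be any estimators based on Phase I such that*
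$$
\max_l\{|\check\mu(x_l)|+|\check s(x_l)-1|\}\to0\quad\text{in }\mathbb P_1\text{-probability}.
$$
*Put $\check T=\sum_l|Y_l-\check\mu(x_l)|/\check s(x_l)$. If $(\check T-m\nu)/\sqrt m\Rightarrow\mathcal N(0,\sigma^2)$ under both $\mathbb P_1$ and $\mathbb P_{1+N^{-1/2}}$, then $m/N\to0$.*

## 3. Application

### 3.1. Control limits for VDP-type designs

Take the design of Theorem 2, with $\sigma>0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. For every $n$, the threshold
$$
m\nu+z_\alpha\{m(\sigma^2+\nu^2\tau^2/n)\}^{1/2}
$$
for $T^{(2)}$ has asymptotic level $\alpha$. If the two shape scores are screened at asymptotic levels $\alpha_1$ and $\alpha_2$, their independence gives the combined level $\alpha_1+\alpha_2-\alpha_1\alpha_2$.

Expansion (7) also describes the chart obtained from one particular reference sample. Given Phase I, the uncorrected threshold $m\nu+z_\alpha\sigma\sqrt m$ is exceeded with probability
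$$
1-\Phi\{z_\alpha+\nu\Psi/(\sigma\sqrt n)\}+o_p(1). \tag{8}
$$

### 3.2. Comparisons with earlier results

WZL state no hypotheses on the Phase II locations or on $\Delta_0$. We read their theorem with a known center, a bounded density and interior locations, which is the setting of the uniform rates in Zhao, Wei and Lin (2014). Then $p=0$, $\varrho=O(1/N)$, and Condition 1 holds with geometric decay.

Since $\bar h^4+\varrho+u=O(\Xi)$, Theorem 1(i) contains their part (i). It also drops their assumption $\gamma_m\downarrow0$, which fails for independent Laplace or $t_3$ errors. The hypotheses of Theorem 1(ii) follow already from $\sqrt m\,\Xi\to0$, so it contains their part (ii). Even for $A$ arbitrarily close to $1$, Theorem 1(iii) with $b\asymp h\asymp N^{-1/7}$ and $\varrho=O(1/N)$ gives (2) for all $m=o(N^{6/7})$.

Parts (iii) and (iv) and Theorems 2 and 3 have no counterpart in WZL. Their location condition requires distinct pooled locations, and so excludes a common grid when $n\ge2$.

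The representations of Zhao, Wei and Lin (2014) are the closest precursor of our Lemma 6. They could be averaged over interior points when the dependence is geometric, the locations are distinct and the centers are known. They do not cover the designs of Theorem 1(iii) or Theorem 2. We bound the remainder in mean at each point rather than uniformly, so covariance inequalities suffice. For a single sample quantile under polynomial dependence, see Wendler (2011).

The errors here need not be strongly mixing or Gaussian. Hence part (iv) does not follow from Hsing (1995) or from the Gaussian result of Feng et al. (2024). Unlike the criterion of Shi (2026), it needs no bound on the moments of exceedance counts.

### 3.3. Numerical illustration

For independent Gaussian errors, $\sigma^2/\nu^2=\pi/2-1$ and $\tau^2=1/(4f_+^2)\approx1.36$. The limiting variance in Theorem 2 is then about $\sigma^2(1+2.38/n)$. Table 1 shows the effect on the uncorrected three-sigma threshold. Its entries come from the limit law and not from simulation.

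**Table 1.** *Limiting behavior of the threshold $m\nu+3\sigma\sqrt m$*

| $n$ | 5 | 10 | 24 | 100 | $\infty$ |
|---|---|---|---|---|---|
| Variance divided by $\sigma^2$ | 1.48 | 1.24 | 1.10 | 1.02 | 1 |
| False alarm rate (%) | 0.68 | 0.35 | 0.21 | 0.15 | 0.135 |

For $n=24$, the central 95% range of the conditional rate (8) runs from about $0.015\%$ to $0.86\%$.

## 4. Discussion

For evenly spaced profiles, the Phase I effect on the cumulative score is governed by the ratio $m/N$, just as in a parametric model. Smoothing costs nothing in rate, and the limit depends on neither the kernel nor the bandwidths.

The results have some limitations. First, sharpness refers to the ratio $m/N$. We do not claim that $A>2$, the window (6) or the rate in Theorem 1(i) is necessary. Second, like WZL, we use nonrandom bandwidths and assume a limit law for the maximum of the true errors. Third, the thresholds in Section 3.1 involve $\nu$, $\sigma$ and $\tau$. We have not analyzed their estimation, nor thresholds taken from in-sample Phase I scores.

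## Appendix: Conditions of Theorems 1 and 2

As in WZL, let $e_l=G(\varepsilon_l,\varepsilon_{l\pm1},\varepsilon_{l\pm2},\ldots)$ with i.i.d. innovations $\varepsilon_l$. Let $e_0(k)$ be obtained from $e_0$ by replacing each $\varepsilon_j$ with $|j|>k$ by an independent copy.

**Condition 1 (Dependence).** For some $A>1$,
$$
\theta_k:=\sup_t\mathbb P\big(\mathbf 1\{e_0\le t\}\ne\mathbf 1\{e_0(k)\le t\}\big)=O(k^{-A}).
$$

**Condition 2 (Locations).** All locations and bandwidths are nonrandom. With the supremum taken over intervals $I\subset[0,1]$,
$$
\varrho:=\sup_I\big|N^{-1}\#\{(i,j):x_{i,j}\in I\}-|I|\big|=o(\underline h).
$$

**Condition 3 (Kernel).** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

**Condition 4 (Smoothness).** $\mu,s\in\mathcal C^4[0,1]$ and $\min s>0$. The density $f$ is bounded and belongs to $\mathcal C^3[-2,2]$, with $f(0)>0$ and $f_+>0$.

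**Condition 5 (Moments; used only for $T^{(2)}$).** $\mathbb Ee_0^2<\infty$ and $\sum_k\|e_0-e_0(k)\|_2<\infty$.

For any $r,\eta>0$, boundedness of $f$ gives $\theta_k\le C\eta+\eta^{-r}\|e_0-e_0(k)\|_r^r$. Hence $\theta_k\le C\|e_0-e_0(k)\|_r^{r/(r+1)}$, and the dependence condition of WZL makes $\theta_k$ decay geometrically. By the same bound, a Gaussian linear process with coefficients $O(|j|^{-a})$, $a>5/2$, satisfies Conditions 1 and 5 with $A>2$. Since $\varrho\ge1/N$, Condition 2 implies $N\underline h\to\infty$.

## Supplement: Proofs

Constants $C$, and those implied by $O(\cdot)$, do not depend on the sample sizes, the bandwidths or $x$. Inequalities are asserted far enough along the sequence of designs. We write $\alpha=(i,j)$ for a Phase I index. For a function $X_l$ of $e_l$, put $X_l^{(k)}=\mathbb E(X_l\mid\varepsilon_{l-k},\ldots,\varepsilon_{l+k})$, and likewise within each Phase I profile.

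### S.1. The error process

Let $\mathcal H(\eta)$ be the convex hull of the functions $\pm\mathbf 1_I$, where $I$ is an interval, possibly unbounded, with $\mathbb P(e_0\in I)\le\eta$. The first lemma is a classical approximation argument; compare Billingsley (1968, Section 21). Its bounds apply equally to the Phase II errors.

**Lemma 1.** *Let the $v_\alpha$ be nonrandom. Statements about $|e|$ and $S$ assume Condition 5.*

(a) *If $\chi_\alpha\in\mathcal H(\eta)$, then $\operatorname{Var}\sum v_\alpha\chi_\alpha(e_\alpha)\le C\eta^{1-1/A}\sum v_\alpha^2$. Also $\operatorname{Var}\sum v_\alpha|e_\alpha|\le C\sum v_\alpha^2$.*

(b) *For $X=\psi(e)$ or $X=|e|$, we have $\operatorname{Var}\sum v_\alpha(X_\alpha-X_\alpha^{(k)})\le\epsilon_k\sum v_\alpha^2$ with $\epsilon_k\to0$.*

(c) *$S\Rightarrow\mathcal N(0,\sigma^2)$, and $\Psi\Rightarrow\mathcal N(0,\tau^2)$ whenever $\tau_N\to\tau$.*

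*Proof.* By Jensen's inequality, $\|X_0-X_0^{(k)}\|_1\le C\theta_k$ when $X=\psi(e)$ or $X=\chi(e)$ with $\chi\in\mathcal H(\eta)$. When $X=|e|$, the numbers $d_k=\|X_0-X_0^{(k)}\|_2\le\|e_0-e_0(k)\|_2$ are nonincreasing and summable.

At lag $j\ge1$, the approximations of order $j'=\lfloor(j-1)/2\rfloor$ are independent. So lag-$j$ covariances are $O(\theta_{j'})$ in the bounded cases and $O(d_{j'})$ for $|e|$. For functions in $\mathcal H(\eta)$ they are also $O(\eta)$. Since $\sum_{j\ge0}\min\{\eta,(j+1)^{-A}\}\le C\eta^{1-1/A}$, part (a) follows.

For $D=X-X^{(k)}$ and $j'\ge k$ we have $D-D^{(j')}=X-X^{(j')}$, so the same covariance bounds hold at those lags. The remaining lags contribute $O(k\|D_0\|_2^2)$, which is $O(k\theta_k)$ or $O(kd_k^2)$ and tends to zero. This proves (b).

For (c) we use the central limit theorem for $2k$-dependent variables with $k$ fixed [Orey (1958)]. It covers a stationary sequence with finite variance, and a uniformly bounded triangular array whose normalized sums have a convergent variance. Apply it to $X^{(k)}$, along subsequences if necessary, and let $k\to\infty$ using (b). ∎

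The next lemma is an analogue of the theorem of Hsing (1995). The treatment of the gaps is a standard device in extreme value theory; compare O'Brien (1987).

**Lemma 2.** *Assume Conditions 1 and 5. If $\mathbb P(Z_m\le y_m)\to P$, then for every real $t$,*
$$
\mathbb E[\exp(\mathrm itS)\mathbf 1\{Z_m\le y_m\}]\to P\exp(-t^2\sigma^2/2).
$$

*Proof.* We may assume $P>0$. Take $k=\lceil m^a\rceil$ with $1/A<a<1$, so that $k=o(m)$ and $m\theta_k\to0$. Fix an integer $r$. Starting at index $1$, form $r$ blocks of length $L=\lfloor m/r\rfloor-2k$, separated by gaps of length $2k$. At most $r(2k+1)$ indices lie outside the blocks. Let $S_j$ be the part of $S$ from block $j$, and let $I_j$ indicate that $|e_l|\le y_m$ throughout that block.

By Lemma 1(a), $\|S-\sum_jS_j\|_2\to0$. By stationarity, the probabilities $\mathbb P(Z_{l-1}\le y_m<|e_l|)$ are nonincreasing in $l$. Their sum is at most one, so the $l$th is at most $1/l$. Looking at the first exceedance gives
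$$
\mathbb P\Big(\mathbf 1\{Z_m\le y_m\}\ne\prod_jI_j\Big)\le r(2k+1)/L\to0 .
$$

Replace each summand of $S_j$, and each factor $\mathbf 1\{|e_l|\le y_m\}$ of $I_j$, by its approximation of order $k$. This changes $S_j$ by $o(1)$ in $L^2$, by Lemma 1(b), and it changes $I_j$ by at most $2m\theta_k$ in $L^1$. The $r$ modified pairs are i.i.d. Therefore
$$
\mathbb E[\exp(\mathrm itS)\mathbf 1\{Z_m\le y_m\}]=\{\mathbb E[\exp(\mathrm itS_1)I_1]\}^r+o(1). \tag{9}
$$
Taking $t=0$ shows that $\mathbb EI_1\to P^{1/r}\ge1-|\log P|/r$. Also $S_1\Rightarrow\mathcal N(0,\sigma^2/r)$. Since $|\exp(\mathrm itS_1)-1|\le|t|r^{-1/4}+2\cdot\mathbf 1\{|S_1|>r^{-1/4}\}$,
$$
\big|\mathbb E[\exp(\mathrm itS_1)I_1]-\mathbb E\exp(\mathrm itS_1)\,\mathbb EI_1\big|\le2|t|r^{-1/4}\,\mathbb E(1-I_1)+4\,\mathbb P(|S_1|>r^{-1/4}).
$$
The upper limit of the right-hand side is at most $Cr^{-5/4}$, with $C$ free of $r$. Now $|z^r-w^r|\le r|z-w|$ on the unit disc. So the left-hand side of (9) is asymptotically within $Cr^{-1/4}$ of $P\exp(-t^2\sigma^2/2)$. Let $r\to\infty$. ∎

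### S.2. Weights, bias and centers

We prove Theorems 1 and 2 together. Put $\Delta_i=\hat\delta_i-\delta_i$.

- For Theorem 1, let $M=N\underline h$. Here $\Delta_i=0$ for $i\ge1$.
- For Theorem 2, let $M=m\underline h$ and $u=(m\underline h^2)^{-1/4}$. Here $\varrho=O(1/m)$, so Condition 2 holds.

The letter $g$ ranges over $\{b,\sqrt2b,h,\sqrt2h\}$, and $\mathcal J_gX=2X_g-X_{\sqrt2g}$ for $g\in\{b,h\}$. Define
$$
w_\alpha^g(x)=\frac{K\{(x_\alpha-x)/g\}}{\sum_{\alpha'}K\{(x_{\alpha'}-x)/g\}},\qquad \bar w_\alpha^g=\frac1m\sum_lw_\alpha^g(x_l),\qquad \xi(y,x,t)=\frac{\mu(x)-\mu(y)+s(x)t}{s(y)}.
$$
The weighted distribution function of $\{Y_\alpha-\delta_i-\mu(x)\}/s(x)$ is
$$
F_g(x,t)=\sum_\alpha w_\alpha^g(x)\mathbf 1\{e_\alpha\le\xi(x_\alpha,x,t)\}=F(t)+B_g(x,t)+W_g(x,t),
$$
where $B_g=\mathbb EF_g-F$ and $W_g=F_g-\mathbb EF_g$. Let $\hat F_g$ be the same function with $\hat\delta_i$ in place of $\delta_i$.

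Call $x$ *interior* if $\min(x,1-x)\ge2\bar h$. Put $\pi(x)=\bar h^2+\varrho$ for interior $x$, and $\pi(x)=\bar h$ otherwise.

**Lemma 3.** *The following hold uniformly for $|t|\le7/4$.*

(a) *$w_\alpha^g(x)\le C/(Ng)$ and $\sum_\alpha|w_\alpha^g(x)-w_\alpha^g(x')|\le C|x-x'|/g$.*

(b) *$|B_g(x,t)|+|\partial_tB_g(x,t)|\le C\pi(x)$. For interior $x$, $|\mathcal J_gB(x,t)|\le C(\bar h^4+\varrho)$.*

(c) *$\sum_\alpha(\bar w_\alpha^g)^2\le Cq/(mN\underline h)$.*

(d) *If $x_l=l/m$, then*
$$
\frac1m\sum_l\mathcal J_gB(x_l,t)=O\Big(\bar h^3+\varrho+\frac1m\Big),\qquad \sum_\alpha\Big(\bar w_\alpha^g-\frac1N\Big)^2=o\Big(\frac1N+\frac1m\Big).
$$

*Proof.* Koksma's inequality bounds $|N^{-1}\sum\chi(x_\alpha)-\int_0^1\chi|$ by $\varrho$ times the total variation of $\chi$. So the denominator of $w_\alpha^g(x)$ is at least $Ng/3$, and it equals $Ng\{1+o(1)\}$ on $[g,1-g]$. A window of length $4g$ contains $O(Ng)$ locations, and $K$ is Lipschitz. This gives (a).

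A window of half-width $g$ contains at most $Cqg/\underline h$ of the $x_l$. Hence $\bar w^g_\alpha\le Cq/(mN\underline h)$. As $\sum_\alpha\bar w_\alpha^g=1$, part (c) follows.

For (b), let $\phi(y)=F\{\xi(y,x,t)\}-F(t)$. On $|y-x|\le g$ this function has four bounded derivatives, and $\phi(x)=0$. So $K\{(y-x)/g\}\phi(y)$ has total variation $O(g)$, and
$$
B_g(x,t)=\frac{\int_0^1K\{(y-x)/g\}\phi(y)\,dy}{\int_0^1K\{(y-x)/g\}\,dy}+O(\varrho). \tag{10}
$$
The ratio is always $O(g)$. At interior $x$, symmetry of $K$ shows that it equals $\frac12g^2\phi''(x)\int v^2K(v)\,dv+O(g^4)$, and $\mathcal J_g$ removes the first term. The function $\partial_t\phi$ also vanishes at $x$ and has two bounded derivatives in $y$, so the same argument bounds $\partial_tB_g$.

For (d), let $x<2\bar h$. Then $\phi(y)=c_0(y-x)+O(\bar h^2)$, where $c_0=-f(t)\{\mu'(0)+ts'(0)\}/s(0)$. By (10),
$$
B_g(x,t)=c_0\,gK_0(x/g)+O(\bar h^2+\varrho),\qquad K_0(v)=\frac{\int_{-v}^1wK(w)\,dw}{\int_{-v}^1K(w)\,dw}.
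$$
The function $K_0$ is Lipschitz on $[0,\infty)$ and vanishes for $v\ge1$. Summing over the grid gives
$$
\frac1m\sum_{x_l<2\bar h}B_g(x_l,t)=c_0\,g^2\int_0^1K_0(v)\,dv+O(\bar h^3+\varrho+1/m).
$$
The leading term is proportional to $g^2$, so $\mathcal J_g$ removes it as well. The right endpoint is treated in the same way, and (b) covers the interior points.

It remains to bound the averaged weights. We have $m^{-1}\sum_lK\{(x_\alpha-x_l)/g\}\le g+C/m$. Thus $\bar w_\alpha^g\le\{1+o(1)\}/N+C/(mNg)$ when $x_\alpha\in[2g,1-2g]$. The other $\bar w_\alpha^g$ are at most $C/N+C/(mNg)$. Their sum is at most the fraction of the $x_l$ within $3g$ of an endpoint, which is $o(1)$. Since $Ng\to\infty$,
$$
\sum_\alpha(\bar w_\alpha^g-1/N)^2=\sum_\alpha(\bar w_\alpha^g)^2-1/N=o(1/N+1/m).\qquad∎
$$

In Theorem 2, moving a constant from $\mu$ into the centers changes neither the data nor the scores. We may therefore assume that
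$$
\bar F(y):=\int_0^1F\Big(\frac{y-\mu(x)}{s(x)}\Big)dx\quad\text{satisfies}\quad\bar F(0)=\tfrac12.
$$

**Lemma 4.** *In the setting of Theorem 2 there is a constant $\eta_0\in(0,\min s/4]$ such that $\mathbb P(|\Delta_i|>\eta)\le C/(m\eta^2)$ for $0<\eta\le\eta_0$ and $0\le i\le n$. Consequently $\Delta_i^\circ=\Delta_i\mathbf 1\{|\Delta_i|\le\eta_0\}$ satisfies*
$$
\mathbb E|\Delta_i^\circ|\le Cm^{-1/2},\qquad \mathbb E(\Delta_i^\circ)^2\le Cm^{-1}\log m .
$$

*Proof.* Since $f(0)>0$ and $\bar F(0)=1/2$, the function $\mu$ has a zero. Integrating over a neighborhood of that zero gives $\bar F(\eta)-1/2\ge c_1\eta$ and $1/2-\bar F(-\eta)\ge c_1\eta$ for small $\eta>0$ and some $c_1>0$.

Now $\Delta_i$ is a sample median of the $m$ values $\mu(x_j)+s(x_j)e_{i,j}$. Their empirical distribution function at $\pm\eta$ has mean $\bar F(\pm\eta)+O(1/m)$, and its variance is $O(1/m)$ by Lemma 1(a). Chebyshev's inequality gives the tail bound for $\eta\ge m^{-1/2}$, and the bound is trivial for smaller $\eta$. Integrating it gives the moments. ∎

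Put $\bar\Delta=n^{-1}\sum_{i=1}^n\Delta_i^\circ/s(x)$ for Theorem 2, and $\bar\Delta=0$ for Theorem 1.

### S.3. Expansion of the Phase I estimators

**Lemma 5.** (a) *We have*
$$
U:=\max_g\sup_x\sup_{|t|\le3/2}|\hat F_g(x,t)-F(t)-B_g(x,t)|=O_p(u).
$$

(b) *Fix $x$, $g$, $z\in\{-1,0,1\}$ and a nonrandom $\zeta$ with $|\zeta-z|\le C\pi(x)$. There are random variables $\Omega,\Upsilon\ge0$ with $\|\Omega\|_2\le CM^{1/4-\kappa}$ and $\mathbb E\Upsilon\le CM^{-\kappa}$ such that, simultaneously for all $|t|\le1/4$,*
$$
\begin{aligned}
&\big|\hat F_g(x,\zeta+t)-F(z)-B_g(x,z)-f(z)(\zeta-z+t+\bar\Delta)-W_g(x,\zeta)\big|\\
&\qquad\le C\{t^2+\pi(x)^2\}+\Omega|t|^{1/2}+\Upsilon .
\end{aligned}\tag{11}
$$

*Proof.* (a) We first bound $W_g$ on $|t|\le7/4$. Regard $F_g$ as a function of $x$ and $y=\mu(x)+s(x)t$, where $y$ ranges over a fixed compact interval. It is monotone in $y$, its mean is Lipschitz in $y$, and Lemma 3(a) controls its variation in $x$. Take a grid with mesh $g\eta$ in $x$ and $\eta$ in $y$. It has $O(g^{-1}\eta^{-2})$ points, and $\sup|W_g|$ exceeds the maximum over the grid by at most $C\eta$.

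At each grid point the variance is $O(1/M)$. With $\eta=(M\underline h)^{-1/4}$, Chebyshev's inequality and a union bound give $\sup|W_g|=O_p(\eta)$.

For the alternative rate in Theorem 1 under geometric decay, take $\eta=1/N$, so that there are $O(N^3)$ grid points. Choose $k=O(\log N)$ with $\theta_k\le N^{-6}$, and replace each indicator by its approximation of order $k$. By Markov's inequality the maximum over the grid changes by $o_p(1/N)$.

Cut each profile into consecutive blocks of $2k$ indices, the last possibly shorter. The centered sums over odd blocks are independent, as are those over even blocks, and each is $O(k/M)$. The replacement changes each covariance by at most $2\theta_k$, so the block variances add up to $O(1/M)$. Bernstein's inequality and a union bound give the rate $(\log N/M)^{1/2}+(\log N)^2/M$.

For Theorem 2, let $V$ be the fraction of Phase I profiles with $|\Delta_i|>u$. Then
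$$
F_g\{x,t-u/s(x)\}-V\le\hat F_g(x,t)\le F_g\{x,t+u/s(x)\}+V .
$$
Lemma 4 gives $\mathbb EV\le C/(mu^2)\le Cu^2$, and $F+B_g$ is Lipschitz in $t$. This proves (a).

(b) Suppose first that the centers are known. Write $W(t)=W_g(x,\zeta+t)-W_g(x,\zeta)$ and $\kappa'=2\kappa/3=A/(2A+1)\in(1/3,1/2)$. For $r\ge M^{-1/2}$ put $\epsilon=(r/M)^{\kappa'}$. Then $\epsilon\le r$, so we can choose $J\ge0$ with $\epsilon/2<r2^{-J}\le\epsilon$.

By monotonicity, $\sup_{[0,r]}|W|$ exceeds its maximum over the multiples of $r2^{-J}$ by at most $C\epsilon$. At such a point, $W$ is a sum of at most one dyadic increment from each level $j\le J$. By Lemma 1(a), each of the $2^j$ increments at level $j$ has variance at most $CM^{-1}(r2^{-j})^{1-1/A}$. The interval $[-r,0]$ is handled in the same way. Hence
$$
\Big\|\sup_{|t|\le r}|W(t)|\Big\|_2\le C\epsilon+C\sum_{j=0}^J\Big(\frac rM\Big)^{1/2}(r2^{-j})^{-1/(2A)}\le C\Big(\frac rM\Big)^{\kappa'} .
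$$
Let $\Omega=\sup_t|W(t)|/(|t|+M^{-1/2})^{1/2}$ and $r_j=2^jM^{-1/2}$. Then
$$
\|\Omega\|_2\le C\sum_{j\ge0}(r_j/M)^{\kappa'}r_j^{-1/2}\le CM^{1/4-\kappa}.
$$
By Taylor's formula and Lemma 3(b), for $|t|\le1/2$,
$$
F(\zeta+t)+B_g(x,\zeta+t)=F(z)+B_g(x,z)+f(z)(\zeta-z+t)+O\{t^2+\pi(x)^2\}. \tag{12}
$$
This proves (11), even for $|t|\le1/2$, with $\Upsilon=\Omega M^{-1/4}$.

For Theorem 2 we have $\hat F_g(x,t)=n^{-1}\sum_iF_{g,i}\{x,t+\Delta_i/s(x)\}$, where $F_{g,i}$ is computed from profile $i$ alone. Each $F_{g,i}$ has the same bias $B_g$ and has weights $O(1/M)$. So the bound just proved holds for it with some $\Omega_i$. That bound is simultaneous in its argument, so we may apply it at $t+\Delta_i^\circ/s(x)$.

Averaging over $i$ gives (11) with $\Omega=n^{-1}\sum_i\Omega_i$ and
$$
\Upsilon=\frac Cn\sum_{i=1}^n\Big\{\Omega_iM^{-1/4}+\Omega_i|\Delta_i^\circ|^{1/2}+(\Delta_i^\circ)^2+\mathbf 1\{|\Delta_i|>\eta_0\}\Big\}.
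$$
Lemma 4, the Cauchy–Schwarz inequality and $M\le m$ give $\mathbb E\Upsilon\le CM^{-\kappa}$. ∎

Suppressing $x$, define the standardized errors
$$
\hat a_g=(\hat\mu_g-\mu)/s,\qquad \hat c_g=\hat s_g/s-1,\qquad \tilde a=\mathcal J_b\hat a,\qquad \tilde c=\mathcal J_h\hat c .
$$
Their nonrandom first-order biases are
$$
a_g^\circ=-\frac{B_g(x,0)}{f(0)},\quad \tilde a^\circ=\mathcal J_ba^\circ,\quad c_g^\circ=-\frac{B_g(x,1)-B_g(x,-1)+f_-\tilde a^\circ}{f_+},\quad \tilde c^\circ=\mathcal J_hc^\circ .
$$
All four are $O\{\pi(x)\}$. Put $W_g^0=W_g(x,a_g^\circ)$, $W_g^\pm=W_g\{x,\tilde a^\circ\pm(1+c_g^\circ)\}$ and
$$
L(x)=-\frac1{f_+}\mathcal J_h(W^+-W^-)+\frac{f_-}{f_+f(0)}\mathcal J_bW^0 .
$$
The Phase I event $\mathcal E=\{U\le u^{1/2}\}$ has probability tending to one.

**Lemma 6.** *On $\mathcal E$, for all $x$,*
$$
|\tilde a-\tilde a^\circ|+|\tilde c-\tilde c^\circ|\le C\{\pi(x)^2+U\}. \tag{13}
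$$
*Moreover, for each $x$,*
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\{|\tilde c-\tilde c^\circ-L(x)|+\tilde a^2+\tilde c^2\}\big]\le C\{\pi(x)^2+M^{-\kappa}\}. \tag{14}
$$

*Proof.* Work on $\mathcal E$. By the definition of the estimators,
$$
\hat F_g(x,\hat a_g-)\le1/2\le\hat F_g(x,\hat a_g).
$$
Likewise, $\hat F_g(x,\cdot)$ gives mass at most $1/2$ to the open interval with endpoints $\tilde a\pm(1+\hat c_g)$, and mass at least $1/2$ to the closed one.

On $|t|\le3/2$ we have $|\hat F_g-F|\le C\bar h+u^{1/2}$. Since $f(0)>0$, it follows that $\hat a_g=O(\bar h+u^{1/2})$. Since $v\mapsto F(v)-F(-v)$ has derivative $f_+>0$ at $1$, the same bound then holds for $\hat c_g$. Let $t^*$ be the largest of the two numbers $|\hat a_g-a_g^\circ|$ and the two numbers $|\hat c_g-c_g^\circ|$. Then $t^*=o(1)$ uniformly in $x$.

Inequality (11) also holds for left limits when $|t|<1/4$. Apply it with $(z,\zeta)=(0,a_g^\circ)$ and with $(z,\zeta)=(\pm1,\tilde a^\circ\pm(1+c_g^\circ))$. The bias terms cancel by construction, leaving
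$$
\begin{aligned}
f(0)(\hat a_g-a_g^\circ+\bar\Delta)&=-W_g^0+O(R), && g\in\{b,\sqrt2b\},\\
f_+(\hat c_g-c_g^\circ)+f_-(\tilde a-\tilde a^\circ+\bar\Delta)&=-(W_g^+-W_g^-)+O(R), && g\in\{h,\sqrt2h\}.
\end{aligned}\tag{15}
$$
Here $R=t^{*2}+\pi(x)^2+\Omega t^{*1/2}+\Upsilon$, where $\Omega$ and $\Upsilon$ now denote the sums over the six applications.

If we use (12) and the definition of $U$ instead of (11), we get (15) without the $W$ and $\bar\Delta$ terms and with $R$ replaced by $t^{*2}+\pi(x)^2+U$. As $t^*=o(1)$, this proves (13).

Now apply $\mathcal J_b$ to the first line of (15) and substitute into the second. The term $\bar\Delta$ cancels, so that $\tilde c-\tilde c^\circ=L(x)+O(R)$. Also $\tilde a^2+\tilde c^2\le CR$. It remains to bound $\mathbb E(R\mathbf 1_{\mathcal E})$.

Let $W^*$ be the sum of $|\bar\Delta|$ and the absolute values of the six $W$ terms, and let $Q=\pi(x)^2+\Omega^2+\Upsilon$. By (15), $t^*\le C(W^*+R)$. Using $t^*=o(1)$ and $C\Omega t^{*1/2}\le t^*/4+C^2\Omega^2$, we obtain $t^*\le C(W^*+Q)$. Multiplying by $t^*\le1$ gives $t^{*2}\le C(t^*W^*+Q)$, and hence $t^{*2}\le C(W^{*2}+Q)$. Therefore
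$$
R\le C(W^{*2}+\Omega W^{*1/2}+Q).
$$
Lemmas 1(a), 3(a) and 4 give $\mathbb EW^*\le CM^{-1/2}$ and $\mathbb EW^{*2}\le CM^{-\kappa}$. Thus $\mathbb E(\Omega W^{*1/2})\le\|\Omega\|_2(\mathbb EW^*)^{1/2}\le CM^{-\kappa}$. Finally, $\mathbb E\Omega^2\le CM^{1/2-2\kappa}\le CM^{-\kappa}$, because $\kappa>1/2$. This proves (14). ∎

### S.4. Proofs of Theorems 1 and 2 and Corollary 1

Write $a_l=\tilde a(x_l)$, $c_l=\tilde c(x_l)$ and $d_l=a_l+\Delta_0/s(x_l)$. Then $\hat e_l=(e_l-d_l)/(1+c_l)$. On $\mathcal E$, $\max_l(|a_l|+|c_l|)$ is bounded by a nonrandom $o(1)$.

*Step 1: The maximum.* By (13) and Lemma 3(b),
$$
U':=\max_l(|a_l|+|c_l|)=O_p(\bar h^4+\varrho+u+\bar h\mathbf 1\{p>0\}).
$$
On $\mathcal E$ we have $|T^{(1)}-Z_m|\le C\{U'(Z_m+1)+|\Delta_0|\}$. Also $Z_m=O_p(|\beta_m|+\gamma_m)$. Since $Z_m\ge|e_1|>0$ almost surely, $|\beta_m|+\gamma_m$ is bounded away from zero. The hypotheses of Theorem 1(i) therefore give
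$$
T^{(1)}=Z_m+o_p(\gamma_m), \tag{16}
$$
which proves that part.

In Theorem 2, (6) gives $\bar h+u=o(m^{-1/12})$. Further, $1/\gamma_m=O(m^{1/12})$, and $\Delta_0=O_p(m^{-1/2})$ by Lemma 4. So (16) holds there too.

*Step 2: Reduction of the sum.* We claim that
$$
T^{(2)}=\sum_l|e_l|-\nu\sum_lc_l+O_p\Big\{\sum_l(a_l^2+c_l^2)\Big\}+o_p(\sqrt m). \tag{17}
$$
We use the following elementary inequality, a form of the identity of Knight (1998):
$$
0\le|e-d|-|e|+d\operatorname{sgn}(e)\le2|d|\mathbf 1\{|e|\le|d|\}.
$$
Condition on Phase I data in $\mathcal E$. Then $a_l$ and $c_l$ are fixed, and the law of $(e_l)$ is unchanged.

Choose $\eta_m=o(m^{-1/4})$ with $\mathbb P(|\Delta_0|>\eta_m\min s)\to0$. Outside this event, $|d_l|\le2\max(|a_l|,\eta_m)$, so
$$
\sum_l|d_l|\mathbf 1\{|e_l|\le|d_l|\}\le2\sum_l\big[|a_l|\mathbf 1\{|e_l|\le2|a_l|\}+\eta_m\mathbf 1\{|e_l|\le2\eta_m\}\big].
$$
The right-hand side has conditional mean $O(\sum a_l^2)+o(\sqrt m)$.

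Next, $\mathbb E\operatorname{sgn}(e_l)=0$. Lemma 1(a) thus gives
$$
\sum_l\frac{d_l\operatorname{sgn}(e_l)}{1+c_l}=\sum_l\frac{a_l\operatorname{sgn}(e_l)}{1+c_l}+\Delta_0\sum_l\frac{\operatorname{sgn}(e_l)}{s(x_l)(1+c_l)}=o_p(\sqrt m).
$$
Finally,
$$
\sum_l\frac{|e_l|}{1+c_l}=\sum_l|e_l|-\nu\sum_lc_l+\nu\sum_l\frac{c_l^2}{1+c_l}-\sum_l\frac{c_l(|e_l|-\nu)}{1+c_l},
$$
and the last sum has conditional mean zero and conditional variance $o(m)$. This proves (17).

Combining (17) with (14) and Markov's inequality, and writing $\Lambda=m^{-1}\sum_lL(x_l)$, we obtain
$$
\begin{aligned}
T^{(2)}-m\nu={}&\sqrt m\,S-m\nu\Lambda-\nu\sum_l\tilde c^\circ(x_l)\\
&+O_p\Big\{\sum_l\pi(x_l)^2+mM^{-\kappa}\Big\}+o_p(\sqrt m).
\end{aligned}\tag{18}
$$
Note that $\tilde c^\circ$ is a fixed linear combination of $\mathcal J_hB(x,\pm1)$ and $\mathcal J_bB(x,0)$.

*Step 3: The linear term.* The variable $\Lambda$ is a fixed linear combination of six averages $m^{-1}\sum_lW_g(x_l,\zeta_l)$. In each, the $\zeta_l$ are nonrandom and lie within $C\bar h$ of one point $z\in\{-1,0,1\}$. Such an average equals
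$$
\sum_\alpha\bar w_\alpha^g[\mathbf 1\{e_\alpha\le z\}-F(z)]+\sum_\alpha\bar w_\alpha^g[\chi_\alpha(e_\alpha)-\mathbb E\chi_\alpha(e_\alpha)], \tag{19}
$$
where, for $\bar w^g_\alpha>0$,
$$
\chi_\alpha(e)=\sum_l\frac{w_\alpha^g(x_l)}{m\bar w_\alpha^g}\big[\mathbf 1\{e\le\xi(x_\alpha,x_l,\zeta_l)\}-\mathbf 1\{e\le z\}\big].
$$
Whenever $w_\alpha^g(x_l)>0$ we have $|\xi(x_\alpha,x_l,\zeta_l)-z|\le C\bar h$. So $\chi_\alpha\in\mathcal H(C\bar h)$. By Lemma 1(a), the two sums in (19) have variances at most $C\sum(\bar w_\alpha^g)^2$ and $C\bar h^{1-1/A}\sum(\bar w_\alpha^g)^2$, respectively.

*Step 4: Arbitrary locations.* Step 3 and Lemma 3(c) give $m\mathbb E\Lambda^2\le Cq/(N\underline h)\to0$. By Lemma 3(b),
$$
\sum_l\{|\tilde c^\circ(x_l)|+\pi(x_l)^2\}\le Cm(\bar h^4+\varrho+p\bar h).
$$
Under the hypotheses of Theorem 1(ii), (18) therefore reads $T^{(2)}-m\nu=\sqrt m\,S+o_p(\sqrt m)$. Lemma 1(c) gives (2).

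*Step 5: Evenly spaced locations.* By Lemma 3(d) and Step 3, the second sum in (19) is $o_p\{(1/N+1/m)^{1/2}\}$. Replacing $\bar w_\alpha^g$ by $1/N$ in the first sum causes an error of the same order. The resulting main term does not depend on $g$, so the definitions of $L$ and $\psi$ give
$$
\Lambda=N^{-1/2}\Psi+o_p\{(1/N+1/m)^{1/2}\}.
$$
At most $4m\bar h+1$ of the $x_l$ are not interior. With Lemma 3(d), this gives
$$
\Big|\sum_l\tilde c^\circ(x_l)\Big|+\sum_l\pi(x_l)^2\le Cm(\bar h^3+\varrho)+C .
$$
Since $m/\sqrt{m+m^2/N}\le\min(m,N)^{1/2}$, expansion (4) follows from (18) whenever
$$
\min(m,N)^{1/2}(\bar h^3+\varrho+M^{-\kappa})\to0. \tag{20}
$$
For Theorem 1(iii), this is (3). The limit (5) then follows from Lemma 1(c) and the independence of $S$ and $\Psi$.

For Theorem 2, (6) is equivalent to $3c>1/2$ and $\kappa(1-c)>1/2$, so (20) holds. With $N=nm$, (4) becomes (7). Here $\tau_N^2=m^{-1}\operatorname{Var}\sum_{j\le m}\psi(e_j)$, which tends to the stated $\tau^2$ because the covariances are summable.

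*Step 6: Joint convergence.* Apply Lemma 2 with $y_m=\beta_m+\gamma_my$ at each continuity point $y$ of the law of $Z$. By the continuity theorem for characteristic functions, $(Z_m-\beta_m)/\gamma_m$ and $S$ converge jointly to independent limits. The variable $\Psi$ is independent of both. Together with (16) and Steps 4 and 5, this proves Theorem 1(iv) and completes the proof of Theorem 2.

*Step 7: The corollary.* Condition (6) and $\varrho=o(N^{-1/2})$ give $u\to0$, and they give (3) for every $m$. By Lemma 1(a), $\tau_N$ is bounded. So (4) yields (2) when $m/N\to0$.

Otherwise, pass to a subsequence along which $m/N\to r\in(0,\infty]$ and $\tau_N\to\tau>0$. If $r<\infty$, then (5) shows that $(T^{(2)}-m\nu)/\sqrt m\Rightarrow\mathcal N(0,\sigma^2+r\nu^2\tau^2)$. If $r=\infty$, it shows that this sequence is not tight. In either case (2) fails. ∎

### S.5. Proof of Theorem 3

We use Le Cam's contiguity argument. Let $v_N=1+N^{-1/2}$. Under $\mathbb P_1$, the Phase I log-likelihood ratio of $\mathbb P_{v_N}$ to $\mathbb P_1$ converges to $\mathcal N(-1,2)$. By Le Cam's first lemma the two Phase I laws are mutually contiguous [van der Vaart (1998), Chapter 6]. In particular, the consistency assumption holds under both.

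Write $\check\mu_l=\check\mu(x_l)$ and $\check s_l=\check s(x_l)$, and define the Phase I statistic
$$
\Gamma(v)=\frac1m\sum_l\frac1{\check s_l}\int|ve-\check\mu_l|\,f(e)\,de .
$$
Let $v$ be $1$ or $v_N$. Given Phase I, the variables $|ve_l-\check\mu_l|/\check s_l-|e_l|$ are independent. Their variances are at most $C(|v/\check s_l-1|+|\check\mu_l|/\check s_l)^2$, which is $o_p(1)$ uniformly in $l$. Hence, under $\mathbb P_v$,
$$
(\check T-m\nu)/\sqrt m=S+\sqrt m\{\Gamma(v)-\nu\}+o_p(1).
$$
The two terms on the right are independent. Both $S$ and the left-hand side converge to $\mathcal N(0,\sigma^2)$. Dividing characteristic functions shows that $\sqrt m\{\Gamma(v)-\nu\}\to0$ in $\mathbb P_v$-probability.

By contiguity, this convergence holds under $\mathbb P_1$ for both values of $v$. Thus $\sqrt m\{\Gamma(v_N)-\Gamma(1)\}=o_p(1)$. On the other hand, consistency gives
$$
\Gamma'(v)=\frac1m\sum_l\frac1{\check s_l}\int e\operatorname{sgn}(ve-\check\mu_l)f(e)\,de=\nu+o_p(1)
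$$
uniformly for $v\in[1,2]$. It follows that $\sqrt{m/N}\,\{\nu+o_p(1)\}=o_p(1)$. Since $\nu>0$, we conclude that $m/N\to0$. ∎
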